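# The Pass Complexity of the General Optimal Experimental Design Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many times a long list of candidate experiments must be read in order to compute a near-optimal design. The model has $n$ parameters, $k$ of which are of interest, and the criterion is an arbitrary information function. With polynomial memory and fixed accuracy, the worst-case number of passes is $n^{1/3}k^{1/6}$ up to logarithmic factors. For $k=n$ and polynomially many candidates, efficiency $1/(1+\epsilon)$ takes $\Theta(\sqrt{n/\epsilon})$ passes, with no logarithmic gap, for $\epsilon$ between roughly $n^{-1/3}$ and $1$. The upper bounds come from a column generation method and do not depend on the conditioning of the data. The lower bounds hold for all randomized algorithms.

## 1 Optimal Design for a Parameter Subsystem

An experiment at a regression vector $x\in\mathbb R^n$, $n\ge2$, returns $x^T\theta$ plus independent noise of fixed variance. The available vectors form a list $\mathcal X=\{x_1,\dots,x_m\}$ that spans $\mathbb R^n$. A *design* is a probability vector $u$ on $\mathcal X$, and its information matrix is
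$$M(u)=\sum_i u_ix_ix_i^T .$$
We use the same notation for unnormalized nonnegative weights, and we write $A\bullet B=\operatorname{Trace}(AB)$.

Suppose that the first $k$ coordinates of $\theta$ are of interest and the others are nuisance parameters. The information about them is the Schur complement $C(M)$, defined for $M\succeq0$ by
$$y^TC(M)y=\min_{y'\in\mathbb R^{n-k}}\ (y,y')^TM(y,y'),\qquad y\in\mathbb R^k. \tag{1}$$
The map $C$ is homogeneous, concave and monotone in the Loewner order.

**Definition 1.** Following Pukelsheim [24], a nonconstant function $\psi$ on the positive semidefinite $k\times k$ matrices is an *information function* if it is nonnegative, concave, positively homogeneous and upper semicontinuous.

Such a function is monotone, and it is positive on positive definite matrices. The general design problem is
$$(\mathcal D)\qquad \psi^*=\max_u\ \psi\big(C(M(u))\big).$$
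We write $\psi^*(U)$ for the optimal value over designs supported on $U\subseteq\mathcal X$.

The case $k=1$ is c-optimal design, and $\psi=\det^{1/k}$ gives D$_k$-optimal design. For $k=n$ the family contains the A-, D- and E-criteria, the other matrix means, and the maximin criteria used for model discrimination. When $m$ is large, the standard algorithms spend most of their time sweeping through $\mathcal X$. We ask how many sweeps are necessary.

## 2 Enclosing Cylinders

Call a $k\times n$ matrix of the form $P=[\,I\ \ E\,]$ an *axis matrix*. By (1), $C(M)$ is the Loewner minimum of $PMP^T$ over axis matrices. It is attained at $P(M)=[\,I\ \ {-M_{12}M_{22}^{+}}\,]$.

A matrix $G\succeq0$ and an axis matrix $P$ describe the ellipsoidal cylinder
$$\{x:\ x^TP^TGPx\le1\},$$
which is an ellipsoid when $k=n$ and $G\succ0$. Our algorithms produce many cylinders, each of which misses a few points. The next lemma merges them into one.

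**Lemma 1.** *Let $(G_t,P_t)$ be finitely many cylinders with weights $a_t\ge0$, and put $Q_t(x)=x^TP_t^TG_tP_tx$. Suppose that $\bar G=\sum_ta_tG_t\succ0$. Then $\bar P=\bar G^{-1}\sum_ta_tG_tP_t$ is an axis matrix. If $G_t\preceq\Theta_t\bar G$ for all $t$ in a set $D$, then*
$$\big(x^T\bar P^T\bar G\bar Px\big)^{1/2}\le\Big(\sum_{t\notin D}a_tQ_t(x)\Big)^{1/2}+\sum_{t\in D}a_t\sqrt{\Theta_tQ_t(x)} .$$

*Proof.* The first block of $\bar P$ is $I$. The left-hand side is the maximum of $y^T\bar G\bar Px$ subject to $y^T\bar Gy=1$. For such $y$,
$$y^T\bar G\bar Px=\sum_ta_t\,y^TG_tP_tx\le\sum_ta_t\sqrt{y^TG_ty}\,\sqrt{Q_t(x)} .$$
Apply the Cauchy–Schwarz inequality to the terms outside $D$, and use $y^TG_ty\le\Theta_t$ for the others. ∎

## 3 Duality

Let $\mathcal G$ be the set of $G\succeq0$ such that $G\bullet C\ge\psi(C)$ for all $C\succeq0$. It is closed and convex, and it is stable under adding a positive semidefinite matrix. Define
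$$\mathcal T=\{(G,H):\ G\in\mathcal G,\ H\succeq P^TGP\text{ for some axis matrix }P\}.$$

**Lemma 2 [Duality].** *The set $\mathcal T$ is closed and convex, and for nonempty $U\subseteq\mathcal X$,*
$$\psi^*(U)=\inf_{(G,H)\in\mathcal T}\ \max_{x\in U}\ x^THx .$$

*Proof.* By the Schur complement criterion, a suitable $P$ exists if and only if
$$\begin{pmatrix}G&B\\B^T&H\end{pmatrix}\succeq0\quad\text{for some }B=[\,G\ \ F\,].$$
This condition is closed and convex in $(G,F,H)$, and it bounds $F$ in terms of $G$ and $H$. Hence $\mathcal T$ is closed and convex.

A closed concave homogeneous function is the infimum of its linear majorants. Therefore
$$\psi(C(M))=\inf_{G\in\mathcal G}G\bullet C(M)=\inf_{(G,H)\in\mathcal T}H\bullet M .$$
The designs on $U$ form a compact convex set, so the minimax theorem applies to the bilinear function $H\bullet M(u)$. ∎

**Remark 1.** Lemma 2 is a form of the classical duality between designs and enclosing cylinders [24, 26].

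## 4 Existing Algorithms and Lower Bounds

A Frank–Wolfe iteration reads $\mathcal X$ once. For D-optimal design and fixed accuracy, Khachiyan's analysis [20] gives about $n$ iterations. Ahipaşaoğlu [1] proves a bound of $O(n\ln n+\epsilon^{-1})$ iterations for A-optimal design. Its constant is proportional to an assumed bound on $x_i^TM(u)^{-1}x_i$ along the run, and she notes that other criteria need their own analyses. Data-dependent constants also occur for the D$_k$-criterion [3] and for matrix means [17].

Two cases are known to need far fewer sweeps. For D-optimal design the multiplicative algorithm takes $O(\epsilon^{-1}\ln m)$ iterations [12, 28], and it has a streaming implementation [27]. For $k=1$ the problem is dual to Chebyshev regression. There, width reduction needs about $m^{1/3}$ least squares solves [10, 13], and Lewis weights bring this down to about $n^{1/3}$ [19].

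Less is known for a general criterion. Column generation methods alternate a sweep with an optimization over the points collected so far [2, 25]. Clarkson's sampling method [11] is of this kind, and its streaming versions [5, 8] take a number of passes proportional to the number of variables, which is of order $n^2$ when $k=n$. Spectral spanners give composable core sets for many criteria, but they lose a factor of about $n$ [18]. We know of no published method that reaches constant efficiency for every information function in $o(n)$ passes.

The pass lower bounds of [5, 8] concern exact linear programming in low dimension. Our lower bounds use pointer chasing [15, 21, 23], a standard source of streaming bounds that was recently combined with random sets to treat set cover [6]. Chains of nearly orthogonal random directions go back to Nemirovski's lower bound for parallel optimization [22].

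## 5 The Number of Passes

**Definition 2.** A *streaming algorithm with memory $S$* knows $n,k,m$ and $\psi$. In each *pass* it reads $x_1,\dots,x_m$ in order, and it retains at most $S$ bits from one point to the next. Computation and random bits are free. It *solves $(\mathcal D)$ to accuracy $\epsilon$* if, on every input, with probability at least $2/3$ its final state specifies the support points and weights of a design of value at least $\psi^*/(1+\epsilon)$.

With numbers of polynomial length, this model contains the Frank–Wolfe and column generation methods. It also contains the multiplicative methods, because the weight of a point can be recomputed from the earlier information matrices.

**Theorem 1.** *Let $0<\epsilon\le1$, let $\Lambda\ge2$ be an integer, and put $L=\lceil\ln(3m)/\ln\Lambda\rceil$. For every $\psi$ and $\mathcal X$, Algorithm 3 solves $(\mathcal D)$ to accuracy $\epsilon$ in*
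$$O\Big(\frac L\epsilon+\min\Big\{\sqrt{\frac{nL}{\epsilon}},\ \frac{n^{1/3}(k\ln n)^{1/6}L^{2/3}}{\epsilon^{5/6}}\Big\}\Big)$$
*passes, with an absolute constant. The numbers of points and of additional bits that it stores are polynomial in $n,\Lambda,L$ and $1/\epsilon$.*

Taking $\Lambda=2$ gives $L=O(\ln m)$. If $m$ is polynomial in $n$, taking $\Lambda=n$ gives $L=O(1)$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $S\ge2$ and $\nu=\ln(nS)$. In each case below there are an information function $\psi$ and a length $m\le(nS)^{O(1)}$ for which the stated bound holds for every streaming algorithm with memory $S$.*

*(a) For any $1\le k\le n$, accuracy $\epsilon=1$ requires at least $\lfloor c\,n^{1/3}k^{1/6}/\sqrt\nu\rfloor$ passes.*

*(b) For $k=n$ and $c^{-1}(\nu^2/n)^{1/3}\le\epsilon\le1$, accuracy $\epsilon$ requires at least $\lfloor c\sqrt{n/\epsilon}\rfloor$ passes, even if $\mathcal X\subset\{0,\pm1\}^n$.*

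Let the memory be a sufficiently large fixed power of $n$, and let $m$ be a sufficiently larger one. For fixed $\epsilon$, the two theorems then agree for every $k$ up to a factor $O((\ln n)^{2/3})$. In the range of part (b) they agree up to a constant.

## 6 Algorithms and Analysis

Every stage of the method uses Clarkson's reweighting [11]. Its effect is that no point is missed often, so that the solutions of the restricted problems can be averaged. Assadi [4] uses this consequence for matchings.

> **Algorithm 1 (sampling scheme)**
>
> **Input:** a stored set $U_0$, a number of rounds $T$, a sample size $N$, and a rule for Step 2.
>
> For $t=1,\dots,T$:
>
> **Step 1.** Give $x$ the weight $\Lambda^{j}$, where $j$ is the number of $s<t$ with $x^TH_sx>1$. In one pass, draw $N$ independent points in proportion to these weights. If $t>1$, also find a maximizer of $x^TH_{t-1}x$. Add all these points to $U_{t-1}$ to obtain $U_t$.
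>
> **Step 2.** Use the rule either to stop or to choose $H_t\succeq0$ with $x^TH_tx\le1$ on $U_t$.

Step 1 is carried out by weighted reservoir sampling. We say that round $t$ *misses* $x$ if $x^TH_tx>1$, and we put $\rho_t=\max_{x\in\mathcal X}x^TH_tx$.

**Lemma 3.** *For $N=O(n^2\Lambda T\ln(\Lambda T/\delta))$, with probability at least $1-\delta$ no point is missed in more than $L$ rounds.*

*Proof.* The sets $\{x:x^THx>1\}$ are halfspaces in the entries of $xx^T$, so they have VC dimension $O(n^2)$. The $\varepsilon$-net theorem [16] says that, in VC dimension $d$, an independent sample of size $O(\varepsilon^{-1}d\ln(1/\varepsilon)+\varepsilon^{-1}\ln(1/\delta'))$ meets every set of mass at least $\varepsilon$, except with probability $\delta'$.

Apply it in each round with $\varepsilon=1/(\Lambda T)$ and $\delta'=\delta/T$. The missed set avoids the sample, so it carries at most a fraction $1/(\Lambda T)$ of the weight. The total weight therefore stays below $m(1+1/T)^T\le3m$. A point missed $j$ times has weight $\Lambda^j$, so $j\le L$. ∎

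We choose $\delta$ so that this conclusion holds in all runs of Algorithm 1 with probability at least $2/3$, and we assume it from now on.

The initialization finds a design that is nearly optimal for both the D- and the D$_k$-criterion. Put $\kappa=k\ln(1+2n)$.

> **Algorithm 2 (initialization)**
>
> **Step 0.** In one pass, store $n$ linearly independent points.
>
> **Step 1.** Run Algorithm 1 for $2L$ rounds with $H_t=A_t^{-1}/n$, where $A_t$ is the D-optimal information matrix on $U_t$. Let $W_0$ be the average of the $A_t$.
>
> **Step 2.** Run Algorithm 1 afresh for $T=8\lceil L+(nL^2)^{1/3}\rceil$ rounds with the following rule. Choose weights $w\ge0$ on $U_t$ that maximize
> $$\ln\det C(W_{t-1}+M(w))-\kappa\|w\|_1 .$$
> Set $W_t=W_{t-1}+M(w)$, $G_t=C(W_t)^{-1}/\kappa$, $P_t=P(W_t)$ and $H_t=P_t^TG_tP_t$.
>
> **Step 3.** Let $b$ be the total weight added in Step 2. Return $M_0=W_T/(1+b)$ and $C_0=C(M_0)$.

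**Lemma 4.** *Algorithm 2 is well defined, and $M_0$ is the information matrix of a design on the stored points. There is an axis matrix $P_0$ such that, for all $x\in\mathcal X$,*
$$x^TM_0^{-1}x\le4n,\qquad x^TP_0^TC_0^{-1}P_0x\le8\kappa . \tag{2}$$

*Proof.* By the Kiefer–Wolfowitz theorem [24], $x^TA_t^{-1}x\le n$ on $U_t$, so the rule in Step 1 is admissible. Each $x\in\mathcal X$ satisfies $A_t\succeq xx^T/n$ in at least half of the rounds. Hence
$$xx^T\preceq2nW_0 . \tag{3}$$

For $W\succ0$, put $\omega=x^TW^{-1}x$ and $\alpha=x^TP(W)^TC(W)^{-1}P(W)x$. We have $\det C(W)=\det W/\det W_{22}$ and
$$W^{-1}=P(W)^TC(W)^{-1}P(W)+\operatorname{Diag}(0,W_{22}^{-1}).$$
Consequently, for $s\ge0$,
$$\ln\frac{\det C(W+sxx^T)}{\det C(W)}=\ln\frac{1+s\omega}{1+s(\omega-\alpha)}\ge\frac{s\alpha}{1+s\omega}. \tag{4}$$
The maximum in Step 2 exists because the first term grows only logarithmically. At the maximizer, (4) with $s\to0$ gives $\alpha\le\kappa$ for each $x\in U_t$. This says $x^TH_tx\le1$, so the second rule is admissible too.

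Let $\gamma_t\ge0$ be the gain of the maximizer over $w=0$ in round $t$. By (3), $W_T\preceq(1+2nb)W_0$, and so
$$\kappa b+\sum_t\gamma_t\le k\ln(1+2nb).$$
The right-hand side is smaller than $\kappa b$ when $b>1$. Thus $b\le1$ and $\sum_t\gamma_t\le\kappa$.

The point attaining $\rho_t$ belongs to $U_{t+1}$. Using it in (4) with $s=1/(2n)$ gives
$$\gamma_{t+1}\ge\kappa(\rho_t-2)/(4n).$$
It follows that fewer than $T/4$ rounds $t<T$ have $\rho_t>\rho:=2+16n/T$. Let $t_1<\dots<t_r$ be the remaining rounds before $T$, so that $r\ge T/2$.

Give round $t_i$ the weight $a_i=2i/(r(r+1))$. The matrices $G_t$ decrease with $t$, so $G_{t_i}\preceq\Theta_i\bar G$ with $\Theta_i=r(r+1)/(i(i+1))$. Note that $a_i\sqrt{\Theta_i}\le2/r\le4/T$. Apply Lemma 1, taking $D$ to be the rounds that miss $x$. By the choice of $T$,
$$(x^T\bar P^T\bar G\bar Px)^{1/2}\le1+4L\sqrt\rho/T\le2 .$$
Finally, $M_0\succeq W_T/2\succeq W_0/2$. With (3) this gives the first part of (2). It also gives $C_0^{-1}\preceq2\kappa G_T\preceq2\kappa\bar G$, and the second part follows with $P_0=\bar P$. ∎

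The main stage must keep both $H_t$ and the cross-section $G_t$ from changing too often. For $A\succ0$, $\tau>0$ and $X\succeq0$, define the convex function
$$R_{A,\tau}(X)=A\bullet X-\tau\ln\det(I+AX/\tau).$$
It satisfies $0\le R_{A,\tau}(X)\le A\bullet X$. Call $X$ and $X'$ *$(A,\tau)$-close* if
$$\tfrac12(X+\tau A^{-1})\preceq X'+\tau A^{-1}\preceq2(X+\tau A^{-1}).$$
The Bregman divergence $R_{A,\tau}(X')-R_{A,\tau}(X)-\nabla R_{A,\tau}(X)\bullet(X'-X)$ equals
$$\tau\sum_i(\mu_i-1-\ln\mu_i), \tag{5}$$
where the $\mu_i$ are the eigenvalues of $(X+\tau A^{-1})^{-1}(X'+\tau A^{-1})$. If $X$ and $X'$ are not close, (5) is at least $\tau(\ln2-\frac12)>\tau/6$.

Set $\eta=\epsilon/7$, $\sigma=\sqrt{\eta/\kappa}\le1$, and
$$T_1=\Big\lceil\frac{8L}\eta+28\sqrt{\frac{nL}\eta}\Big\rceil,\qquad T_2=\Big\lceil138\Big(\frac{nL^2}{\sigma\eta^2}\Big)^{1/3}\Big\rceil .$$
Let $T=T_2$ if $T_2\le\min\{n,T_1\}$, and $T=T_1$ otherwise. Put $\tau=48/T$.

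> **Algorithm 3**
>
> **Step 0.** Run Algorithm 2, and let $U_0$ be the set of stored points.
>
> **Step 1.** Form the targets $\lambda=(1+\eta)^i\psi(C_0)$, $i=0,1,\dots$, up to the first one exceeding $4n\psi(C_0)$.
>
> **Step 2.** For each target, run Algorithm 1 for $T$ rounds, with all runs sharing the same passes. With $\mathcal T$ formed from $\psi/\lambda$, let $(G_t,H_t)$ solve
> $$\min\ R_{M_0,\tau}(H)+R_{C_0,\sigma}(G)\quad\text{s.t.}\quad(G,H)\in\mathcal T,\ \ x^THx\le1\ \ (x\in U_t).$$
> Stop the run if this problem is infeasible.
>
> **Step 3.** Return an optimal design on the set $U$ of all stored points.

**Lemma 5.** *If the run with target $\lambda$ does not stop, then $\psi^*\le(1+\eta)^2\lambda$.*

*Proof.* Rescale $\psi$ so that $\lambda=1$. Since $M_0$ comes from a design on $U_0$, every feasible pair satisfies $C_0\bullet G\le M_0\bullet H\le1$. The feasible sets are therefore compact, and the optimal values $R_t$ lie in $[0,2]$.

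The feasible sets also decrease with $t$. For $s<t$, first-order optimality in round $s$ shows that $R_t-R_s$ is at least the sum of the two divergences (5). Hence:

(i) if $H_s,H_t$ are not $(M_0,\tau)$-close, then $R_t-R_s\ge\tau/6$;

(ii) if $G_s,G_t$ are not $(C_0,\sigma)$-close, then $R_t-R_s\ge\sigma/6$.

Put $\rho=2+4n\tau=2+192n/T$, and call a round $t<T$ *moderate* if $\rho_t\le\rho$. Suppose that $t<T$ is not moderate. Let $x\in U_{t+1}$ attain $\rho_t$, and put $\omega=x^TM_0^{-1}x\le4n$. Then
$$\frac{x^T(H_{t+1}+\tau M_0^{-1})x}{x^T(H_t+\tau M_0^{-1})x}\le\frac{1+\tau\omega}{\rho_t+\tau\omega}<\frac12 .$$
By (i), this happens at most $12/\tau=T/4$ times. So at least $T/2$ rounds are moderate.

*Case $T=T_1$.* The average $(\bar G,\bar H)$ of the moderate pairs belongs to $\mathcal T$. For every $x\in\mathcal X$, Lemma 3 gives
$$x^T\bar Hx\le1+\frac{2L\rho}T=1+\frac{4L}T+\frac{384nL}{T^2}\le1+\eta .$$
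The claim follows from Lemma 2.

*Case $T=T_2$.* Divide the rounds into consecutive intervals, opening a new interval whenever $G_t$ is not $(C_0,\sigma)$-close to the first matrix of the current one. By (ii) there are at most $1+12/\sigma\le13/\sigma$ intervals. For $s,t$ in the same interval,
$$G_t\preceq4(G_s+\sigma C_0^{-1}). \tag{6}$$

Let $\mathcal I$ consist of the moderate rounds whose interval contains at least $\sigma T/52$ moderate rounds. At most $T/4$ moderate rounds are excluded, so $|\mathcal I|\ge T/4$. Let $\hat G$ be the average of $G_t$ over $\mathcal I$. For $t\in\mathcal I$, average (6) over the moderate rounds $s$ of its interval to get
$$G_t\preceq\frac{208}\sigma\hat G+4\sigma C_0^{-1}. \tag{7}$$

For $t\in\mathcal I$, choose an axis matrix with $H_t\succeq P_t^TG_tP_t$, and give this cylinder weight $1/|\mathcal I|$. Add the cylinder $(C_0^{-1}/(8\kappa),P_0)$ with weight $\eta$. By (2), it contains all of $\mathcal X$. The combined cross-section is
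$$\bar G=\hat G+\frac{\sigma^2}8C_0^{-1}\in\mathcal G,$$
and (7) gives $G_t\preceq(208/\sigma)\bar G$ for $t\in\mathcal I$.

Apply Lemma 1, taking $D$ to be the rounds of $\mathcal I$ that miss $x$. Since $T\le n$, we have $\rho\le194n/T$, and therefore
$$(x^T\bar P^T\bar G\bar Px)^{1/2}\le\sqrt{1+\eta}+\frac{4L}T\sqrt{\frac{208\cdot194\,n}{\sigma T}}\le1+\eta .$$
The last step uses $138^3>64\cdot208\cdot194$. The pair $(\bar G,\bar P^T\bar G\bar P)$ belongs to $\mathcal T$, so Lemma 2 applies. ∎

*Proof of Theorem 1.* By (2), every design has $M(u)\preceq4nM_0$. Hence $\psi(C_0)\le\psi^*(U)\le4n\psi(C_0)$, and some target satisfies
$$\psi^*(U)<\lambda\le(1+\eta)\psi^*(U).$$
By Lemma 2, all restricted problems for this target are feasible. Lemma 5 then gives
$$\psi^*\le(1+\eta)^3\psi^*(U)\le(1+\epsilon)\psi^*(U).$$

The number of passes is $O(L+(nL^2)^{1/3}+T)$, and $(nL^2)^{1/3}=O(\min\{T_1,T_2\})$. If $T_2\le n$, then $T=\min\{T_1,T_2\}$. Otherwise $T=T_1=O(n+L/\epsilon)=O(T_2+L/\epsilon)$. This proves the pass bound.

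There are $O(\epsilon^{-1}\ln n)$ runs, and each stores at most $N+1$ points per round. All matrices are functions of the stored points and of the rounds in which they were drawn, and the sampling weights are integers of polynomial length. This proves the memory bound. ∎

**Remark 2.** Charging large violations to a potential follows the width reduction idea of [10]. The dependence on $k$ comes from the second regularizer. A large $\sigma$ gives few intervals but a large additive term in (7). Balancing the two effects costs a factor of about $\sqrt k$, which enters the number of passes through its cube root.

## 7 Lower Bounds

We need pointer chasing through permutations. Let $q=10^4T^6S$ and $\mathcal V=\mathbb Z_q^2$. For independent uniformly random functions $f_1,\dots,f_T:\mathbb Z_q\to\mathbb Z_q$, define the Feistel permutations of $\mathcal V$
$$\pi_t(a,b)=(b,\ a+f_t(b)).$$
Put $v_0=(0,0)$ and $v_t=\pi_t(v_{t-1})$. A node is *even* or *odd* according to its second coordinate.

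Call a stream *layered* if it consists of a fixed part followed by segments of fixed lengths that depend only on $f_T,f_{T-1},\dots,f_1$ respectively, in this order. The next proof is the usual round-by-round argument [15, 23].

**Lemma 6.** *A deterministic algorithm with memory $S$ that makes $T-1$ passes over a layered stream finds the parity of $v_T$ with probability at most $0.6$.*

*Proof.* Let $Z_r$ consist of $v_0,\dots,v_r$ and the memory states at the ends of the $T$ segments in the first $r$ passes. Given the preceding state or node, each of these values constrains only one $f_t$. So the $f_t$ remain independent conditionally on $Z_r$.

Write $b_t$ for the second coordinate of $v_t$. Let $\delta_r$ be the expected total variation distance from uniform of $f_{r+1}(b_r)$ given $Z_r$. This is also the corresponding distance for $b_{r+1}$, and $\delta_0=0$.

For $r\le T-2$, let $Z'$ consist of $Z_r$ and the states after segments $T,\dots,r+2$ of pass $r+1$. Passing from $Z_r$ to $Z'$ does not change the conditional law of $f_{r+1}$. Passing from $Z'$ to $Z_{r+1}$ does not change that of $f_{r+2}$. Let $d(b)\in[0,1]$ be the distance from uniform of $f_{r+2}(b)$ given $Z'$. Then
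$$\delta_{r+1}=\mathbb E\,d(b_{r+1})\le\delta_r+\frac1q\sum_b\mathbb E\,d(b).$$
The values $f_{r+2}(b)$ are independent, so the sum of their mutual informations with $Z'$ is at most the entropy of $Z'$. That entropy is at most $T^2S+T\ln q$. By Pinsker's and Jensen's inequalities,
$$\delta_{T-1}\le T\sqrt{\frac{T^2S+T\ln q}{2q}}\le0.1,$$
where we used $\ln q\le\sqrt q$. The output is a function of $Z_{T-1}$, and the claim follows. ∎

Each construction below uses auxiliary random signs to define a criterion and a layered stream. We exhibit a threshold $\lambda$ such that, for every $f=(f_1,\dots,f_T)$, with probability at least $0.99$ over the signs,
$$\psi^*\le\lambda\ \text{ if $v_T$ is even},\qquad\psi^*>(1+\epsilon)\lambda\ \text{ if $v_T$ is odd}. \tag{8}$$
This suffices for a lower bound of $T$ passes. Indeed, fix the signs, and hence the criterion, so that (8) holds for 99% of the $f$. An algorithm of accuracy $\epsilon$ then finds the parity with probability at least $0.66$, by comparing the value of its design with $\lambda$. Fixing its random bits, we see from Lemma 6 that it makes at least $T$ passes.

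We always have $T\le n$. The stream length and the number of events in each union bound are therefore $(nS)^{O(1)}$. By Hoeffding's and Bernstein's inequalities, there is an absolute constant $c_1\ge1$ such that all instances of the following estimates used in a construction hold together with probability at least $0.99$:

- **(H)** A sum of at most $r$ independent signs has absolute value at most $c_1\sqrt{r\nu}$.
- **(B)** Let $\xi$ be a sum of $r$ independent signs. A sum of $J$ or $J-1$ independent copies of $\xi^2/r$ differs from $J$ by at most $\Delta=c_1(\sqrt{J\nu}+\nu)$.

**The criterion.** Let $T=J\ell$ and $h=\lfloor k/2\rfloor\ge4c_1^2\nu$. If $k$ is odd, pad the vectors below with a zero. For $1\le j\le J$ and $v\in\mathcal V$, draw independent uniform vectors $\alpha_{j,v},\beta_{j,v}\in\{\pm1\}^h$, and put
$$y_j(v,w)=(\alpha_{j,v},\ \beta_{j,w}),\qquad z_j(v,w)=(\alpha_{j,v},\ -\beta_{j,w}).$$
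Call a sequence of nodes $w_0,\dots,w_J$ *admissible* if $w_0=v_0$ and $w_J$ is even. Define
$$\psi(C)=\min_{w\text{ admissible}}\ \sum_{j=1}^Jy_j(w_{j-1},w_j)^T\,C\,y_j(w_{j-1},w_j). \tag{9}$$
This is an information function. It does not depend on $f$, and it can be evaluated by a shortest path computation.

Let $p_j=v_{j\ell}$, and abbreviate
$$y_j^*=y_j(p_{j-1},p_j),\qquad z_j^*=z_j(p_{j-1},p_j),\qquad C^*=\frac1J\sum_jz_j^*z_j^{*T}.$$
If $v_T$ is even, then $p$ is admissible. If $v_T$ is odd, every admissible $w$ differs from $p$. At the first index $j$ where they differ, (H) gives
$$z_j^{*T}y_j(w_{j-1},w_j)=h-\beta_{j,p_j}^T\beta_{j,w_j}\ge h/2 . \tag{10}$$

*Proof of Theorem 2(b).* Take $k=n$, $\ell=1$ and $J=\lfloor\sqrt{h/(40\epsilon)}\rfloor$. For small $c$, the hypothesis on $\epsilon$ ensures that $h\ge4c_1^2\nu$, $J\le n$ and $\Delta\le\epsilon J$. The fixed part of the stream consists of the coordinate vectors. Segment $j$ lists $z_j(v,\pi_j(v))$ for $v\in\mathcal V$.

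Suppose that $v_T$ is even, and let $x=z_i(v,\pi_i(v))$. The vectors $y_j^*$ with $j\ne i$ are independent of $x$ and of each other. If $v=p_{i-1}$, then $x^Ty_i^*=0$. Otherwise $\pi_i(v)\ne p_i$, because $\pi_i$ is a permutation, and $y_i^*$ is independent of these vectors as well. By (B),
$$\sum_j(x^Ty_j^*)^2\le2h(J+\Delta)\le2hJ(1+\epsilon).$$
The coordinate vectors also satisfy this bound. Choosing $w=p$ in (9) gives $\psi^*\le2hJ(1+\epsilon)$.

Suppose that $v_T$ is odd. The uniform design on $z_1^*,\dots,z_J^*$ has information matrix $C^*$. For all $j$ and all nodes $v,v'$, (B) gives
$$\sum_{i\ne j}\big(z_i^{*T}y_j(v,v')\big)^2\ge2h(J-\Delta).$$
Sum these bounds along an admissible sequence and add the term supplied by (10). We obtain
$$\psi^*\ge\psi(C^*)\ge2h(J-\Delta)+\frac{h^2}{4J}\ge2hJ(1+4\epsilon).$$
Since $1+4\epsilon>(1+\epsilon)^2$, (8) holds. ∎

For part (a), the nuisance coordinates are used to stretch each step of this construction into a chain of $\ell$ steps.

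*Proof of Theorem 2(a).* By (1), a criterion for the first $k'\le k$ parameters is also a criterion for the first $k$. We may thus assume $k\le n/2$. Put $d=n-k$, and let $c_2$ be a small absolute constant.

First suppose that $J=\lfloor c_2\sqrt{h/\nu}\rfloor\ge1$, and put $\ell=\lfloor(d/h)^{1/3}\rfloor$. Then $T=J\ell$ has the required order. Draw further independent uniform vectors $g_{j,s,v}\in\{\pm1\}^d$ for $0\le s\le\ell$. For all $j$ and $v$, the stream contains
$$\begin{aligned}
\text{entries:}\quad&\ell^{-1}(\alpha_{j,v},\ 0,\ -g_{j,0,v}),\\
\text{links:}\quad&(0,\ 0,\ g_{j,s-1,v}-g_{j,s,\pi_{(j-1)\ell+s}(v)}),\qquad1\le s\le\ell,\\
\text{exits:}\quad&\ell^{-1}(0,\ -\beta_{j,v},\ g_{j,\ell,v}).
\end{aligned}$$
It also contains the coordinate vectors divided by $\ell$. Only the links depend on $f$, so the stream can be ordered to be layered.

Suppose that $v_T$ is odd. For each $j$, give probability $1/3$ to the entry at $p_{j-1}$, probability $1/3$ to the exit at $p_j$, and probability $1/(3\ell)$ to each link on the path between them. The mean of this distribution telescopes to $(z_j^*,0)/(3\ell)$. A second moment matrix dominates the outer product of the mean. Averaging over $j$ therefore gives a design with $C(M(u))\succeq C^*/(9\ell^2)$. By (10),
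$$\psi^*\ge\frac{h^2}{36J\ell^2}. \tag{11}$$

Suppose that $v_T$ is even. Put
$$\Gamma_j=\sum_{s=0}^\ell g_{j,s,v_{(j-1)\ell+s}},\qquad\hat y_j=\Big(y_j^*,\ \frac hd\Gamma_j\Big).$$
By (H), each of the vectors $g$ satisfies
$$g^T\Gamma_j=d\cdot\mathbf 1[g\text{ is a term of }\Gamma_j]+O(\sqrt{d\ell\nu}).$$
Likewise, an inner product of two $\alpha$'s, or of two $\beta$'s, is $h$ when their indices agree and $O(\sqrt{h\nu})$ otherwise.

The main terms cancel in $x^T\hat y_j$. An entry or exit matches the corresponding half of $y_j^*$ exactly when its $g$ is a term of $\Gamma_j$. The two ends of a link are either both terms of $\Gamma_j$ or neither is, because the maps are permutations. Using $\ell^3\le d/h$, we get
$$|x^T\hat y_j|=O\Big(\frac{\sqrt{h\nu}}\ell+h\sqrt{\frac{\ell\nu}d}\Big)=O\Big(\frac{\sqrt{h\nu}}\ell\Big).$$
This also holds for the scaled coordinate vectors, since $\|\hat y_j\|_\infty\le2$. By (1) and (9),
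$$\psi^*\le\max_{x\in\mathcal X}\sum_j(x^T\hat y_j)^2=O\Big(\frac{Jh\nu}{\ell^2}\Big). \tag{12}$$
The ratio of (11) to (12) is $\Omega(h/(J^2\nu))$, which exceeds $2$ for small $c_2$. This proves (8).

In the remaining case $k=O(\nu)$, and it suffices to prove a bound of order $(n/\nu)^{1/3}$ for $k=1$ and $\psi(C)=C$. Put $d=n-1$, $J=1$ and $T=\ell=\lfloor c_2(d/\nu)^{1/3}\rfloor$, which we may assume positive. Keep the links, now with a single leading zero. Replace the other points by
$$(1,-g_{1,0,v_0}),\qquad(0,g_{1,\ell,v})\ \text{ for odd }v,$$
together with the coordinate vectors divided by $n$.

If $v_T$ is odd, $\ell+2$ of these points sum to the first coordinate vector, so $\psi^*\ge(\ell+2)^{-2}$. If $v_T$ is even, the same cancellation for $\hat y=(1,\Gamma_1/d)$ gives $\psi^*=O(\ell\nu/d)$. For small $c_2$ the ratio exceeds $3$. ∎

## 8 A-Optimality and Model Discrimination

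The theorems concern the worst criterion for given $n$ and $k$. We now place two classical criteria with $k=n$ on this scale. Both lower bounds below are meant as in Theorem 2(a).

**Corollary 1.** *The A-optimal design problem, $\psi(M)=1/\operatorname{Trace}M^{-1}$, can be solved to accuracy $\epsilon\le1$ in $O((nL^2/\epsilon^2)^{1/3}+L/\epsilon)$ passes, with the memory of Theorem 1. Accuracy $1$ requires $\lfloor c(n/\nu)^{1/3}\rfloor$ passes.*

*Proof.* The Cauchy–Schwarz inequality gives
$$\psi(M)=\min\{B^TB\bullet M:\ \operatorname{Trace}B=1\}.$$
So Lemma 2 holds with $\mathcal T$ replaced by the closed convex set of those $H$ for which $H\succeq B^TB$ for some such $B$.

Use this set in Algorithm 3, divided by the target $\lambda$, and omit $G$. As in Lemma 5, at least $T/2$ rounds are moderate. The average $\bar B$ of their matrices $B_t$ has trace one and satisfies
$$\|\bar Bx\|\le\sqrt\lambda\,\big(1+2L\sqrt\rho/T\big),\qquad\rho=2+192n/T .$$
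The right-hand side is at most $(1+\eta)\sqrt\lambda$ for some $T$ of the stated order. The rest of the proof of Theorem 1 is unchanged.

For the lower bound, multiply the first coordinate of the $k=1$ instances by $\zeta$. As $\zeta\to0$, the A-optimal value divided by $\zeta^2$ increases to the supremum of $C(M(u))$ over nonsingular designs. By concavity, this supremum is the optimal value of the $k=1$ problem. There are finitely many instances, so one $\zeta>0$ preserves a gap larger than $2$ in all of them. ∎

For a finite set $\mathcal Y$ of alternatives to $\theta=0$, the criterion $\psi(M)=\min_{y\in\mathcal Y}y^TMy$ is the smallest noncentrality parameter. Such criteria are used to design discriminating experiments [7, 9].

**Corollary 2.** *For some finite $\mathcal Y$, accuracy $1$ for this criterion requires $\lfloor c\sqrt{n/\nu}\rfloor$ passes.*

*Proof.* Use the stream of Theorem 2(b) with $J=\lfloor c_2\sqrt{h/\nu}\rfloor$. Let $\mathcal Y$ consist of the sums $\sum_j\pm y_j(w_{j-1},w_j)$ over all signs and all admissible $w$.

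If $v_T$ is even, take $w=p$, average over the signs and use (H). This gives $\psi^*=O(Jh\nu)$.

If $v_T$ is odd, then by (10) and (H) each $y\in\mathcal Y$ has an index $j$ with
$$|y^Tz_j^*|\ge h/2-Jc_1\sqrt{2h\nu}\ge h/4 .$$
Hence $\psi^*\ge\psi(C^*)\ge h^2/(16J)$. The ratio exceeds $2$ for small $c_2$. ∎

## 9 Conclusions

At fixed accuracy and with polynomial memory, the general design problem takes $n^{1/3}k^{1/6}$ passes, up to logarithmic factors. One algorithm attains this bound for all information functions, with no assumption on smoothness, conditioning or nonsingularity of the optimum. For the full parameter vector, three classical criteria have three different orders: logarithmic for D-optimality, $n^{1/3}$ for A-optimality, and $n^{1/2}$ for model discrimination.

We have counted passes and memory only. The work between passes consists of convex programs on the stored points, and we have not analysed their arithmetic cost. The optimal dependence on $\epsilon$ is not settled here for general $k$, nor for $k=n$ when $\epsilon$ is well below $n^{-1/3}$. It would also be of interest to compare the method numerically with the exchange algorithms used in practice [14].

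## References

1. S. D. Ahipaşaoğlu. A first-order algorithm for the A-optimal experimental design problem: a mathematical programming approach. arXiv:1311.2335.
2. S. Ahipaşaoğlu, S. Cipolla, J. Gondzio. A column generation approach to exact experimental design. arXiv:2507.03210.
3. S. D. Ahipaşaoğlu, M. J. Todd. A modified Frank–Wolfe algorithm for computing minimum-area enclosing ellipsoidal cylinders. *Comput. Geom.* 46, 2013.
4. S. Assadi. A simple $(1-\epsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. SOSA, 2024.
5. S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. arXiv:1903.05617.
6. S. Assadi, J. Sundaresan. Settling the pass complexity of streaming set cover. arXiv:2610.01007.
7. A. C. Atkinson, V. V. Fedorov. The design of experiments for discriminating between two rival models. *Biometrika* 62, 1975.
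8. T. M. Chan, E. Y. Chen. Multi-pass geometric algorithms. *Discrete Comput. Geom.* 37, 2007.
9. H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.* 30, 1959.
10. P. Christiano, J. Kelner, A. Mądry, D. Spielman, S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC, 2011.
11. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.
12. M. B. Cohen, B. Cousins, Y. T. Lee, X. Yang. A near-optimal algorithm for approximating the John ellipsoid. COLT, 2019.
13. A. Ene, A. Vladu. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391.
14. R. Harman, L. Filová, P. Richtárik. A randomized exchange algorithm for computing optimal approximate designs of experiments. arXiv:1801.05661.
15. S. Guha, A. McGregor. Lower bounds for quantile estimation in random-order and multi-pass streaming. ICALP, 2007.
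16. D. Haussler, E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987. The sample bound used here is from A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth, *J. ACM* 36, 1989.
17. D. Hendrych, M. Besançon, S. Pokutta. Solving optimal experiment design with mixed-integer convex methods. arXiv:2312.11200.
18. P. Indyk, S. Mahabadi, S. Oveis Gharan, A. Rezaei. Composable core-sets for determinant maximization problems via spectral spanners. SODA, 2020.
19. A. Jambulapati, Y. P. Liu, A. Sidford. Improved iteration complexities for overconstrained $p$-norm regression. STOC, 2022.
20. L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Math. Oper. Res.* 21, 1996.
21. X. Mao, G. Yang, J. Zhang. Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing. arXiv:2411.10996.
22. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.
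23. N. Nisan, A. Wigderson. Rounds in communication complexity revisited. STOC, 1991.
24. F. Pukelsheim. *Optimal Design of Experiments.* Wiley, 1993.
25. J. Schmid, P. Seufert, J. Schwientek, T. Seidel, K.-H. Küfer. An adaptive discretization algorithm for locally optimal experimental design with constraints. arXiv:2604.18511.
26. S. D. Silvey, D. M. Titterington. A geometric approach to optimal design theory. *Biometrika* 60, 1973.
27. D. P. Woodruff, T. Yasuda. John ellipsoids via lazy updates. arXiv:2501.01801.
28. R. Zhao. The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones. arXiv:2207.13198.
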